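# Bootstrapping from the Sphere without Spherical Symmetry: A Sharp Dimension Threshold for Gaussian-smoothed Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference distribution for clustering can be obtained by keeping the length of each error vector and redrawing its direction uniformly. This is exact for spherical errors. We show that in high dimensions it is also correct for a large non-spherical class, simultaneously for all statistics based on Euclidean distances. Let each of $n$ independent vectors in $\mathbb R^p$ be Gaussian noise plus an independent vector with sub-Gaussian coordinates whose law is invariant under permutations and sign changes. The coordinates may be dependent. Redrawing the directions then changes the joint law of all inner products by at most $Cn/p$ in total variation, where $C$ depends polynomially on the ratio of the sub-Gaussian scale to the noise level. The condition $n/p\to0$ cannot be weakened. For independent, centered, possibly skewed coordinates of equal variance, under the same tail and noise assumptions, the sharp condition is $n^2/p\to0$. The results are applied to significance testing for clusters.

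**Keywords:** bootstrap, Gram matrix, high dimension low sample size, randomization test, spherical symmetry, total variation

## 1. INTRODUCTION

A clustering algorithm returns groups whether or not the population has any, so its output must be compared with a reference distribution. That distribution usually comes from a parametric model (Liu et al., 2008; Hennig and Lin, 2015). A rejection may then reflect only a wrong choice of model.

Maitra, Melnykov and Lahiri (2012) sought a distribution-free reference that would serve for general clustering methods. Their bootstrap retains the lengths of the residuals and gives them uniformly random directions. They assume an error density that is both spherical and a product of identical symmetric factors. By Maxwell's theorem, only the normal density is both. Their consistency theorem concerns one resampled residual in fixed dimension, although they also experiment with non-normal product errors and with high dimension low sample size (HDLSS) data. This leaves a basic question open: when does redrawing directions reproduce the behavior of errors that are not spherical?

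Randomization tests without exact invariance are usually justified one statistic at a time, through a limit law (Romano, 1990). Such limit laws are rarely available for Lloyd's algorithm or hierarchical linkage, whose outputs are discontinuous in the data. These algorithms do, however, use only interpoint distances. A total variation approximation to the distance matrix treats all of them at once.

The closest earlier work concerns this matrix. Hall et al. (2005) describe its first-order geometry for fixed $n$. Bubeck and Ganguly (2018) prove that, for independent and identically distributed (iid) log-concave entries, the off-diagonal inner products are close in total variation to independent normal variables when $p\gg n^3\log^2p$. That approximation fails for $p\ll n^3$ even with normal entries (Jiang and Li, 2015; Bubeck et al., 2016). For normal entries, Chételat and Wells (2019) find an infinite sequence of further transitions between $p\asymp n^3$ and $p\asymp n$. Moment-matching theorems such as that of Tao and Vu (2012) reach $p\asymp n$, but they compare spectral statistics of two matrices with independent entries.

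In this paper, we compare the data directly with their own spherical symmetrization. We need neither independent coordinates nor a matching fourth moment. For sub-Gaussian errors that have a Gaussian component and are invariant under signed permutations, the comparison holds in total variation throughout the regime $n/p\to0$. Section 2 sets up the framework and Section 3 gives examples. Section 4 contains the main theorem and shows that its thresholds are sharp. Section 5 treats significance tests, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2. METHODOLOGY

### 2.1 Background and Preliminaries

Let $X_i=\mu_{k(i)}+\varepsilon_i$ for $i=1,\dots,n$. The labels $k(i)\in\{1,\dots,K\}$ and centers $\mu_k\in\mathbb R^p$ are fixed, $K\le n$, $p\ge3$, and the errors are independent. Vectors are rows, and $\varepsilon$ is the $n\times p$ matrix of errors. Write $S=\varepsilon\varepsilon^\top$ for their Gram matrix and $D=(\|\varepsilon_i-\varepsilon_j\|^2)$ for their squared distances. Matrix norms are Frobenius norms, and $d_{TV}$ is the total variation distance between laws.

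### 2.2 The reference distribution

Let $W_1,\dots,W_n$ be independent uniform unit vectors, independent of $\varepsilon$. Put $\varepsilon_i^*=\|\varepsilon_i\|W_i$, and define $S^*$ and $D^*$ accordingly. We study
$$\delta=d_{TV}(S,S^*)\ \ge\ d_{TV}(D,D^*).$$

Let $T$ be any function of $S$, and let $T_1^*,\dots,T_M^*$ be its values on independent redrawings of the directions. Then $\hat p=(1+\#\{j:T_j^*\ge T\})/(M+1)$ satisfies
$$P(\hat p\le\alpha)\le\alpha+\delta. \tag{1}$$
Indeed, the resamples use the data only through the diagonal of $S$, and the $M+1$ values become exchangeable when $S$ is replaced by $S^*$. If the errors are identically distributed, the lengths may also be permuted at random, as in Maitra et al. (2012).

### 2.3 Isotropy in planes

A plane $\Pi\subset\mathbb R^p$ with orthonormal basis $e,e'$ determines the unit vector $A_\Pi=(e_ae'_b-e_be'_a)_{a<b}$ of length $\binom p2$. We call a finite family of planes **balanced** if the average of $A_\Pi^\top A_\Pi$ over the family is $\binom p2^{-1}I$. The coordinate planes are balanced.

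For a random vector $Y$, put $\zeta=\langle Y,e\rangle+\sqrt{-1}\,\langle Y,e'\rangle$. We call $Y$ **isotropic to order $q$ in $\Pi$** if
$$E[\zeta^a\bar\zeta^{\,b}\mid P_{\Pi^\perp}Y]=0\qquad\text{whenever } a\ne b,\ a+b\le q. \tag{2}$$
Here $P$ with a subscript denotes orthogonal projection. Condition (2) holds, given finite moments, if the law of $Y$ is unchanged by the rotation of $\Pi$ through $2\pi/(q+1)$.

## 3. ILLUSTRATIVE EXAMPLES

### 3.1 Signed permutations

Suppose that the law of $Y$ is invariant under permutations and sign changes of its coordinates. A quarter turn of a coordinate plane is such a map, so (2) holds with $q=3$.

This class contains the spherical laws and the symmetric product laws, each of which is half of the assumption of Maitra et al. (2012). It also contains the uniform laws on $\ell_r$ balls, the law of any fixed vector after random signing and permutation, and all mixtures of these.

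### 3.2 Independent coordinates

Suppose that the coordinates of $Y$ are independent, with mean zero and a common variance. Their laws may differ. Then (2) holds in the coordinate planes with $q=2$. It holds with $q=3$ if the third moments vanish.

### 3.3 Permutations alone

Take a vector with $p+1$ exchangeable coordinates and subtract their average. The result lies in the zero-sum hyperplane, which we identify with $\mathbb R^p$.

Each triple of coordinates supports a plane of zero-sum vectors. Cycling the triple rotates this plane through $2\pi/3$, so (2) holds with $q=2$. These planes are balanced by Schur's lemma, because the exterior square of the standard representation of the symmetric group is irreducible (Fulton and Harris, 1991, Proposition 3.12).

## 4. CONSISTENCY RESULTS

### 4.1 On the failure of the spherical reference in large samples

We first identify the sample sizes at which distances reveal non-sphericity.

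**Theorem 4.1.** *Let the entries of $\varepsilon$ be iid with mean zero, variance one, finite eighth moment, and third and fourth cumulants $\kappa_3,\kappa_4$. There is a constant $C$, depending only on their law, such that for $n\ge6$,*
$$d_{TV}(D,D^*)\ge\frac1{1+C(p^2/n^2+1/n)}\quad\text{if }\kappa_4\ne0,$$
$$d_{TV}(D,D^*)\ge\frac1{1+C(p/n^2+1/n)}\quad\text{if }\kappa_3\ne0.$$

*Proof.* See Appendix A.

Thus validity for all distance-based statistics requires $n=o(p)$ in general, and $n=o(\sqrt p)$ for skewed coordinates.

### 4.2 Consistency in total variation

Our main result attains both limits.

**Theorem 4.2.** *Let $\varepsilon_i=Y_i+\sigma Z_i$, where $\sigma>0$, the $Z_i$ are standard normal in $\mathbb R^p$, and all $2n$ vectors are independent. Let $q\in\{2,3\}$ and $L\ge1$. Suppose that the following hold for every $i$ and every plane $\Pi$ in a balanced family:*

*(C.1) $Y_i$ is isotropic to order $q$ in $\Pi$.*

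*(C.2) $E\exp\{\|P_\Pi Y_i\|^2/(L\sigma)^2\}\le2$.*

*Then, for an absolute constant $C$,*
$$d_{TV}(S,S^*)\le C\,L^{2q+4}\,\frac{n}{p^{(q-1)/2}}. \tag{3}$$

*Proof.* See Appendix B.

We now discuss the conditions and the conclusion. The $Y_i$ need not have a common law, and their lengths need not concentrate. In all three examples, (C.2) holds with $L=\max(1,2B/\sigma)$ as soon as each single coordinate satisfies $E\exp(Y_{ia}^2/B^2)\le2$.

Some smoothing is necessary, since $\delta=1$ for nonzero discrete errors when $n\ge2$. Very little is needed, however. For $q=3$, the bound tends to zero when $n/p\to0$ and $\sigma/B\gg(n/p)^{1/10}$. Noise of this size can be added by the analyst.

The theorem has three immediate consequences, each under (C.2) with $L$ fixed.

1. Take any fixed vectors and add the Gaussian noise. Independent random signed permutations and independent random rotations of these vectors give the same Gram matrix law, up to $O(n/p)$. In particular, the pairwise angles are jointly distributed like those of uniform points on the sphere, to the same accuracy.

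2. In Example 3.3, the cosines of these angles are Pearson correlations. The whole correlation matrix of $n$ independently permuted noisy variables therefore has its normal-theory law up to $O(n/\sqrt p)$. The classical result for one correlation, in the sense of weak convergence, is the combinatorial central limit theorem (Hoeffding, 1951).

3. Apply one unknown, uniformly random rotation to all rows of $\varepsilon$. The result is at total variation distance exactly $\delta$ from $\varepsilon^*$, because both laws are orthogonally invariant. So in Example 3.1, with the basis unknown, no test has worst-case power above its level plus $O(n/p)$ when testing spherical symmetry. Auddy and Yuan (2023) show that *estimating* the basis of independent components needs $n\gtrsim p$. Here even its existence is undetectable.

The proof moves each direction by Brownian motion and examines the generator one plane at a time. A plane is nearly invisible to an orthogonally invariant statistic, because it can be hidden at a random position in the noise. Invariance also forces anisotropy in two different observations before anything is detected. This second fact supplies the sharp power of $p$.

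Two ingredients are borrowed. Infinitesimal rotations in a random plane are used in Stein's method by Meckes and Meckes (2007). The hiding estimate adapts the second-moment calculation for a randomly oriented spike (Perry et al., 2018), in its Hermite form (Kunisky et al., 2019). Brennan et al. (2018) use random rotations in a related way.

For smooth product densities, the Gaussian component can be dropped at an arbitrarily small cost in the exponent.

**Corollary 4.3.** *Let the entries of $\varepsilon$ be iid with a fixed symmetric, positive, infinitely differentiable density $h$. Suppose that $x$ and each $h^{(j)}(x)/h(x)$ have moments of all orders under $h$. If $p\to\infty$ and $n\le p^{1-\eta}$ for some fixed $\eta>0$, then $\delta\to0$.*

*Proof.* See Appendix C.

The logistic density and the density proportional to $e^{-x^4}$ are examples.

## 5. APPLICATION TO THE SIGNIFICANCE OF CLUSTERS

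### 5.1 Any number of clusters

With several centers, the distances also involve inner products between errors and centers. Let $\varphi(\varepsilon,\mu)\in[0,1]$ be any measurable function of the inner products among $\varepsilon_1,\dots,\varepsilon_n,\mu_1,\dots,\mu_K$. The rejection probability of any randomized test based on the distances between the $X_i$ has this form.

**Corollary 5.1.** *Assume the conditions of Theorem 4.2, and let $\bar\delta$ be the right side of (3). Fix the centers, $\varphi$ and $s>0$. Then*
$$|E\varphi(\varepsilon,\mu O)-E\varphi(\varepsilon^*,\mu)|\le2\bar\delta+s$$
*for all $O\in SO(p)$ outside a set of Haar probability at most $2\exp\{-cps^2/(nL^2)\}$, where $c>0$ is absolute.*

*Proof.* See Appendix C.

No separation between the centers is required. Take $q=3$, $L$ fixed and $n/p\to0$. For most orientations of the centers, any given distance-based test then has asymptotically the same level and power as under spherical errors.

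This includes the spherical-cluster procedure of Maitra et al. (2012), with estimated labels and centers, when its clustering algorithm uses only distances. The corollary does not say that estimation is harmless. It says that non-sphericity adds no further error.

### 5.2 One cluster with unknown center, scale and law

For $K=1$ and iid coordinates, the nuisance parameters can be removed. Put
$$\hat m_j=p^{-1}\sum_a(X_{1a}-X_{2a})^j,\qquad \hat v=\max\{2\hat m_4/\hat m_2^2-4,\ 1/p\}.$$
Draw $n$ independent vectors with uniform directions and with squared lengths from the gamma distribution of shape $p/\hat v$. Let $\bar D$ and $\bar D^\dagger$ be the squared distance matrices of the data and of this resample, each divided by the sum of its entries.

**Corollary 5.2.** *Let $K=1$ and $n\ge2$. Let the entries of $\varepsilon$ be iid from a fixed law that is the convolution of a symmetric sub-Gaussian law and a centered nondegenerate normal law. If $n/p\to0$, the total variation distance between the law of $\bar D$ and the conditional law of $\bar D^\dagger$ given the data is $O_P(\sqrt{n/p})$.*

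*Proof.* See Appendix C.

The bootstrap $p$-value therefore differs from the exact one by $O_P(\sqrt{n/p})$, uniformly over all scale-invariant functions of the distances. An example is the relative drop in the within-cluster sum of squares achieved by $k$-means or by Ward's method.

## 6. CONCLUSION

For Gaussian-smoothed, sub-Gaussian errors that are invariant under signed permutations, redrawing directions reproduces the law of all interpoint distances when $n/p\to0$. In general it does so in no larger regime. The finite group of signed permutations thus suffices for a resampling scheme that appears to need the full orthogonal group.

Several questions remain. Without a Gaussian component we reach only $n\le p^{1-\eta}$, and only for smooth product densities. Polynomial tails, including the $t$ distributions, are not covered, nor are ellipsoidal clusters. For $K\ge2$ we transfer the behavior of a test from the spherical model, but do not construct an exact test with unknown centers.

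## APPENDIX A: PROOF OF THEOREM 4.1

Let $r=\lfloor n/3\rfloor$ and $\xi_l=(\varepsilon_{3l}+\varepsilon_{3l-1}-2\varepsilon_{3l-2})/\sqrt6$ for $l\le r$. The inner products of these contrasts are functions of $D$. Their entries are iid and standardized, with cumulants $\tilde\kappa_3=-\kappa_3/\sqrt6$ and $\tilde\kappa_4=\kappa_4/2$. The corresponding $\xi_l^*$ are independent and spherical, with $E\|\xi_l^*\|^8\le Cp^4$.

Consider $T=\sum_{l<l'}\psi(\xi_l,\xi_{l'})$, and its counterpart $T^*$, for the two kernels
$$\psi_3(x,y)=\langle x,y\rangle^3,$$
$$\psi_4(x,y)=\langle x,y\rangle^4-\frac{6\langle x,y\rangle^2\|x\|^2\|y\|^2}{p+4}+\frac{3\|x\|^4\|y\|^4}{(p+2)(p+4)}.$$
A coordinate of a uniform unit vector has second moment $1/p$ and fourth moment $3/\{p(p+2)\}$. Hence both kernels have mean zero for fixed $x$ and spherical $y$.

Comparing the moments of $\xi_2$ with normal moments gives
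$$E\psi_3(x,\xi_2)=\tilde\kappa_3\sum_ax_a^3,\qquad E\psi_4(x,\xi_2)=\tilde\kappa_4\Big(\sum_ax_a^4-\frac{3\|x\|^4}{p+2}\Big).$$
Thus $E\psi_3(\xi_1,\xi_2)=p\tilde\kappa_3^2$ and $E\psi_4(\xi_1,\xi_2)=\tilde\kappa_4^2p(p-1)/(p+2)$. When $\kappa_j\neq0$, the kernel $\psi_j$ therefore gives $\Delta=ET-ET^*\ge cn^2p$.

Both displayed conditional means have second moment $O(p^2)$ at $x=\xi_1$. Rosenthal's and Hölder's inequalities give $E\psi_j^2\le Cp^j$ under either law. The variance formula for U-statistics yields
$$\operatorname{Var}T+\operatorname{Var}T^*\le C(n^2p^j+n^3p^2).$$

Finally, center the statistic at the midpoint of its two means. The Cauchy–Schwarz inequality, applied to the absolute difference of the two laws, gives
$$\Delta^2\le2\,d_{TV}(D,D^*)\{\operatorname{Var}T+\operatorname{Var}T^*+\Delta^2/2\}.$$
Both assertions follow. ∎

## APPENDIX B: PROOF OF THEOREM 4.2

Throughout, $C$ denotes an absolute constant and $Z$ an $n\times p$ standard normal matrix. For a vector $\mathbf d$ of $n$ nonnegative integers, write $|\mathbf d|=\sum_vd_v$.

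### B.1 Hiding a plane

**Lemma B.1.** *Let $\mathcal V\subset\mathbb R^p$ be a subspace of dimension at least $m$ containing a plane $\Pi$. Suppose that $EH(Z)^2<\infty$, and that $H(xO)=H(x)$ for every orthogonal $O$ fixing $\mathcal V^\perp$ pointwise. For $u\in\Pi^n$, put $F(u)=EH(Z+u)$.*

*(i) We have $F=\sum_{\mathbf d}F_{\mathbf d}$, summed over $\mathbf d$ with $|\mathbf d|$ even. Each $F_{\mathbf d}$ is a polynomial, homogeneous of degree $d_v$ in $u_v$, and invariant under simultaneous rotation of the $u_v$ in $\Pi$. For $|\mathbf d|=2k$,*
$$|F_{\mathbf d}(u)|\le h_{\mathbf d}\,b_{\mathbf d}(u),\qquad b_{\mathbf d}(u)^2=\Big(\frac{4k}m\Big)^k\prod_v\frac{\|u_v\|^{2d_v}}{d_v!},$$
*where the constants $h_{\mathbf d}$ satisfy $\sum h_{\mathbf d}^2\le EH(Z)^2$.*

*(ii) If $EH(Z)^2\le N^2$ and $|F|\le N$, then for every integer $k_0\ge1$,*
$$\Big|F(u)-\sum_{|\mathbf d|<2k_0}F_{\mathbf d}(u)\Big|^2\le4N^2\Big(\frac{32e\|u\|^4}{mk_0}\Big)^{k_0}.$$

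*Proof.* Write $F(u)=E[H(Z)\ell_u(Z)]$, where $\ell_u(Z)=\exp(\langle u,Z\rangle-\|u\|^2/2)$. Let $H_{\mathbf d}$ and $\ell_{u,\mathbf d}$ be the orthogonal components having Hermite degree $d_v$ in row $v$, for each $v$. For arbitrary matrices $u,u'$, the standard Hermite identity is
$$E[\ell_{u,\mathbf d}\,\ell_{u',\mathbf d}]=\prod_v\langle u_v,u'_v\rangle^{d_v}/d_v!.$$

Set $F_{\mathbf d}(u)=E[H_{\mathbf d}\ell_{u,\mathbf d}]$ and $h_{\mathbf d}^2=EH_{\mathbf d}^2$. This polynomial has the stated degrees. Each $H_{\mathbf d}$ inherits the invariance of $H$, so $F_{\mathbf d}(uO)=F_{\mathbf d}(u)$. Taking $O=-I$ on $\mathcal V$ removes the terms of odd total degree.

Now average over a Haar-distributed $O$ in the orthogonal group of $\mathcal V$, and apply the Cauchy–Schwarz inequality:
$$F_{\mathbf d}(u)^2\le h_{\mathbf d}^2\,E_O\prod_v\frac{\langle u_vO,u_v\rangle^{d_v}}{d_v!}\le h_{\mathbf d}^2\,E\|\Omega\|^{2k}\prod_v\frac{\|u_v\|^{2d_v}}{d_v!}.$$
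Here $\Omega$ is the $2\times2$ block of $O$ on $\Pi$. Each of its four entries is a coordinate of a uniform unit vector in $\mathcal V$. Hence $E\|\Omega\|^{2k}\le4^k(2k-1)!!/m^k\le(4k/m)^k$, which proves (i).

For (ii), put $x=4\|u\|^4/m$ and $\rho=4ex/k_0$. The multinomial theorem and $(2k)!\ge k!\,k^k$ give $\sum_{|\mathbf d|=2k}b_{\mathbf d}^2\le x^k/k!$.

If $\rho\le1$, the squared remainder is at most $N^2\sum_{k\ge k_0}(\rho/4)^k\le N^2\rho^{k_0}$. If $\rho>1$, then
$$\sum_{k<k_0}x^k/k!\le\rho^{k_0}e^{k_0/(4e)}\le(2\rho)^{k_0},$$
so the remainder is at most $N+N(2\rho)^{k_0/2}$ in absolute value. In both cases its square is at most $4N^2(2\rho)^{k_0}$. ∎

### B.2 Diffusing the directions

Rescale so that $\sigma^2=2$, and write
$$\varepsilon=U+Z,\qquad U=Y+Z^0,$$
where $Z^0$ is another independent standard normal matrix. Put
$$\Lambda=32L^2,\qquad m=p/2,\qquad k_0=\lfloor m/(3200\Lambda^2)\rfloor.$$
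We may assume that $2\le n\le k_0$. For $n=1$ we have $S=S^*$, and for $n>k_0$ the right side of (3) exceeds one if $C$ is large enough.

Both $S$ and $S^*$ are almost surely positive definite. It therefore suffices to bound $|ER(\varepsilon^*)-ER(\varepsilon)|$ for $R(x)=\varphi(xx^\top)$, where $0\le\varphi\le1$ is smooth and compactly supported in the positive definite cone.

For a plane $\Pi$ with basis $e,e'$, write $x\wedge y=\langle x,e\rangle\langle y,e'\rangle-\langle x,e'\rangle\langle y,e\rangle$. The operator $J^i_\Pi=x_i\wedge\nabla_i$ generates rotations of row $i$ in $\Pi$. Let $\mathcal L$ be the sum of the spherical Laplacians in the $n$ directions $x_i/\|x_i\|$. Each Laplacian is the sum of $(J^i_\Pi)^2$ over the coordinate planes. Since $J^i_\Pi$ is linear in $A_\Pi$, balance gives
$$\mathcal L=\binom p2\operatorname*{ave}_\Pi\sum_i(J^i_\Pi)^2. \tag{B.1}$$

The function $R_\tau=e^{\tau\mathcal L}R$ is smooth, compactly supported and invariant under $x\mapsto xO$ for $O\in O(p)$. As $\tau\to\infty$, it converges to the average of $R$ over directions. Therefore
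$$ER(\varepsilon^*)-ER(\varepsilon)=\int_0^\infty E\mathcal LR_\tau(\varepsilon)\,d\tau. \tag{B.2}$$

Let $\Theta_i(x)$ be the component of $\nabla_iR_\tau(x)$ orthogonal to $x_i$. A product of unit spheres in $\mathbb R^p$ has Ricci curvature $p-2$. The reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2), applied with the lengths fixed, gives
$$\sum_i\|x_i\|^2\|\Theta_i\|^2\le g(\tau)^2:=\frac{p-2}{e^{2(p-2)\tau}-1},\qquad\int_0^\infty g(\tau)\,d\tau=\frac\pi{2\sqrt{p-2}}. \tag{B.3}$$

Invariance implies $\Theta(xO)=\Theta(x)O$. Taking $O$ to be the reflection in the row space of $x$ shows that each $\Theta_i$ lies in that space. For $x$ of full rank we thus have $\Theta=Gx$, where $G=\Theta x^\top(xx^\top)^{-1}$ satisfies $G(xO)=G(x)$. It follows that
$$J^i_\Pi R_\tau=\sum_{j\ne i}(x_i\wedge x_j)G_{ij},\qquad\|G\|\le\frac{g(\tau)}{\lambda_{\min}(xx^\top)}. \tag{B.4}$$
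The inequality uses $\|x_i\|^2\ge\lambda_{\min}$ and $\|\Theta\|^2\ge\lambda_{\min}\|G\|^2$.

For any fixed $n\times p$ matrix $a$, project the rows of $a+Z$ onto $p-n$ dimensions orthogonal to the rows of $a$. This shows that $(a+Z)(a+Z)^\top$ dominates a standard Wishart matrix with $p-n$ degrees of freedom. With $l=p-2n+1\ge p/2$, the least eigenvalue $\lambda$ of that matrix satisfies
$$P\Big\{\lambda\le\frac{l^2}{e^2(p-n)s^2}\Big\}\le s^{-l},\qquad s>0$$
(Halko et al., 2011, Proposition A.3). Hence $E\lambda^{-2}\le C/p^2$, and
$$\sup_aE\|G(a+Z)\|^2\le N^2,\qquad N:=Cg(\tau)/p. \tag{B.5}$$

### B.3 The contribution of one plane

Fix $\tau>0$ and a plane $\Pi$ of the family, and write $J^i=J^i_\Pi$. We prove that
$$\Big|\sum_iE(J^i)^2R_\tau(\varepsilon)\Big|\le CL^4Nn\,(L^4/p)^{q/2}. \tag{B.6}$$

**Conditioning.** Write $U=u+U'$, where the rows of $u$ lie in $\Pi$ and those of $U'$ lie in $\Pi^\perp$. Let $\mathcal F$ be generated by the projections of $Y$ and $Z^0$ on $\Pi^\perp$. Given $\mathcal F$, the $u_v$ are independent.

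In the complex coordinate of (2), the rotation generator multiplies $\zeta^a\bar\zeta^{\,b}$ by $\sqrt{-1}\,(a-b)$. Gaussian smoothing commutes with rotations and does not raise the degree of a polynomial. Hence (C.1) gives
$$E[u_v\mid\mathcal F]=0,\qquad E[J^vQ(u)\mid\mathcal F]=0\ \text{ for polynomials $Q$ of degree at most $q$ in $u_v$}. \tag{B.7}$$
Condition (C.2) gives the unconditional bound
$$E\exp(\|u_v\|^2/\Lambda)\le2. \tag{B.8}$$

Define $F_{ij}(u)=E_ZG_{ij}(U'+u+Z)$. By (B.5), $|F_{ij}|\le N$ and all derivatives of $F_{ij}$ are bounded. Given $\mathcal F$, Lemma B.1 applies to $H=G_{ij}(U'+\cdot)$, with $\mathcal V$ the orthogonal complement of the rows of $U'$. This space contains $\Pi$ and has dimension at least $p-n\ge m$. We obtain polynomials $F_{ij,\mathbf d}$ whose constants satisfy
$$\sum_{i\ne j}\sum_{\mathbf d}h_{ij,\mathbf d}^2\le N^2. \tag{B.9}$$

**Integration by parts.** Under Gaussian smoothing, multiplication by $P_\Pi x_i$ becomes the operator $u_i+\nabla_i$. Put $\mathcal D_{ij}=(u_i+\nabla_i)\wedge(u_j+\nabla_j)$. Since smoothing commutes with $J^i$, (B.4) gives
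$$\sum_iE(J^i)^2R_\tau(\varepsilon)=\sum_{i\ne j}E[J^i\mathcal D_{ij}F_{ij}(u)]. \tag{B.10}$$

Each term of $J^i\mathcal D_{ij}$ is a product of four coordinates or derivatives. Integrating by parts in $P_\Pi Z_i^0$ and $P_\Pi Z_j^0$ therefore yields
$$E[J^i\mathcal D_{ij}f(u)\mid\mathcal F]=E[w_{ij}f(u)\mid\mathcal F] \tag{B.11}$$
for every smooth $f$ with polynomially bounded derivatives. Here $w_{ij}$ is a fixed polynomial of degree at most four in the $\Pi$-coordinates of $Y_i,Y_j,Z_i^0,Z_j^0$. By (C.2), $(Ew_{ij}^4)^{1/4}\le CL^4$.

**The terms that vanish.** Let $|\mathbf d|=2k$, and let $V$ be the number of indices $v\notin\{i,j\}$ with $d_v>0$. We claim that $E[w_{ij}F_{ij,\mathbf d}\mid\mathcal F]=0$ unless
$$d_i\ge1,\qquad d_j\ge1,\qquad V\le k-q. \tag{B.12}$$

Put $Q=\mathcal D_{ij}F_{ij,\mathbf d}$, and suppose that $E[J^iQ\mid\mathcal F]\ne0$. The degree of $Q$ is at most $d_i+1$ in $u_i$ and at most $d_j+1$ in $u_j$. It is homogeneous of degree $d_v$ in each other $u_v$. We use (B.7) three times.

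- The degree in $u_i$ must exceed $q$, so $d_i\ge q$.
- The polynomial $J^iQ$ cannot be homogeneous of degree one in any $u_v$. Thus $d_j\ge1$, and each of the $V$ other indices has $d_v\ge2$.
- The polynomial $Q$ is invariant under simultaneous rotation, so $J^iQ=-\sum_{v\ne i}J^vQ$. Its degree must therefore also exceed $q$ in some $u_v$ with $v\ne i$. Thus $d_j\ge q$, or else $d_v\ge q+1$ for some $v\notin\{i,j\}$.

In the first alternative, $2k\ge2q+2V$. In the second, $2k\ge q+1+(q+1)+2(V-1)=2q+2V$. This proves the claim.

**The terms that remain.** Let $\mathcal A_{ij}$ be the set of $\mathbf d$ that satisfy (B.12) and have $k<k_0$. By (B.8), for $d\ge1$,
$$E\|u_v\|^{4d}\le2(2d)!\,\Lambda^{2d}\le(3\Lambda)^{2d}(d!)^2.$$
Independence of the rows gives $(Eb_{\mathbf d}^4)^{1/2}\le(36\Lambda^2k/m)^k$.

For given $k$ and $V$, the set $\mathcal A_{ij}$ has at most $4^kn^V/V!$ elements. Also $k^k/V!\le e^kk^{k-V}$. Put $\beta=144e\Lambda^2/m$. The choice of $k_0$ ensures that $\beta n\le1/8$ and $\beta k\le1/8$. Therefore
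$$\sum_{\mathbf d\in\mathcal A_{ij}}(Eb_{\mathbf d}^4)^{1/2}\le\sum_{k<k_0}\sum_{V=0}^{k-q}(\beta n)^V(\beta k)^{k-V}\le\beta^q\sum_{k\ge q}k^{q+1}8^{q-k}\le C(L^4/p)^q.$$
By (B.9) and the Cauchy–Schwarz inequality,
$$\Big|\sum_{i\ne j}\sum_{\mathbf d\in\mathcal A_{ij}}E[w_{ij}F_{ij,\mathbf d}]\Big|\le N\Big(\sum_{i\ne j}\sum_{\mathbf d\in\mathcal A_{ij}}E[w_{ij}^2b_{\mathbf d}^2]\Big)^{1/2}\le CL^4Nn\,(L^4/p)^{q/2}. \tag{B.13}$$

**The remainder.** By (B.8), $\chi=\|u\|^2/\Lambda$ satisfies $Ee^{\chi-n}\le1$. Thus $E(\chi-n)_+^r\le r!$, and $(E\chi^r)^{1/r}\le n+r$ for every positive integer $r$. Taking $r=2k_0$ gives $E\|u\|^{4k_0}\le(3\Lambda k_0)^{2k_0}$.

By Lemma B.1(ii), each remainder $F_{ij}-\sum_{|\mathbf d|<2k_0}F_{ij,\mathbf d}$ has mean square at most
$$4N^2(288e\Lambda^2k_0/m)^{k_0}\le4N^2\,4^{-k_0}.$$
Since $n\le k_0$, the remainders contribute to (B.10) at most
$$CL^4Nn^22^{-k_0}\le CL^4Nn\,k_0^{-q/2}\le CL^4Nn\,(L^4/p)^{q/2}.$$
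Together with (B.11) and (B.13), this proves (B.6).

### B.4 Completion of the proof

By (B.1), (B.5) and (B.6),
$$|E\mathcal LR_\tau(\varepsilon)|\le CL^{2q+4}\,n\,p^{1-q/2}\,g(\tau).$$
Integrating over $\tau$, using (B.2) and (B.3), gives (3). ∎

## APPENDIX C: PROOFS OF THE COROLLARIES

### C.1 Proof of Corollary 4.3

We use the reverse heat flow of Erdős et al. (2010). Put $t=p^{-\eta/20}$, and fix an integer $r\ge60/\eta$, so that $t^r\le p^{-3}$. Let $\gamma_t$ be the $N(0,2t)$ density, and let $f_t=\sum_{j<r}(-t)^jh^{(2j)}/j!$. Then
$$\frac{\partial}{\partial t}(\gamma_t*f_t)=\frac{(-t)^{r-1}}{(r-1)!}\,\gamma_t*h^{(2r)},$$
so $\|\gamma_t*f_t-h\|_{L^1}=O(t^r)$.

Put $\Psi=\sum_{1\le j<r}|h^{(2j)}|/h$. We have $|f_t|\le(1+\Psi)h$, and $f_t\ge0$ wherever $\Psi\le1/t$. Restrict $f_t$ to the set $\{\Psi\le1/t,\ |x|\le1/t\}$ and renormalize. By the moment assumptions, this changes $f_t$ by $O(t^r)$ in $L^1$.

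We obtain a symmetric density on $[-1/t,1/t]$ whose convolution with $\gamma_t$ is within $O(p^{-3})$ of $h$. Replacing all $np$ entries by this convolution changes the laws of $S$ and $S^*$ by $O(1/p)$. Theorem 4.2 applies to the new entries with $q=3$ and $L=O(t^{-3/2})$. Its bound is $O(t^{-15}n/p)=O(p^{-\eta/4})$. ∎

### C.2 Proof of Corollary 5.1

We may assume $n<p$, since otherwise the bound is trivial. Put $\Phi(O)=E\varphi(\varepsilon,\mu O)$.

Write the matrix of centers as $\mu=AV$, where $V$ has $K$ orthonormal rows. For Haar-distributed $O$, the matrix $VO$ has the law of $(\Xi\Xi^\top)^{-1/2}\Xi$, where $\Xi$ is an independent $K\times p$ matrix of iid $N(0,\sigma^2)$ entries. The arguments of $\varphi$ are then functions of the Gram matrix of the $n+K$ rows of $\varepsilon$ and $\Xi$.

Apply Theorem 4.2 to these rows. Redrawing directions does not change the law of $\Xi$, and $E\varphi(\varepsilon^*,\mu O)$ does not depend on $O$. Hence
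$$|E_O\Phi(O)-E\varphi(\varepsilon^*,\mu)|\le2\bar\delta.$$

By (C.1), the matrix $EY_i^\top Y_i$ commutes with the rotations of every plane in the family. By balance, their generators span all skew-symmetric matrices. This matrix is therefore a multiple of $I$, and by (C.2) the multiple is at most $L^2\sigma^2$.

Now write $\Phi(O)=E\varphi(\varepsilon O^\top,\mu)$, condition on $Y$, and compare two normal laws with different means:
$$|\Phi(O)-\Phi(O')|\le\sigma^{-1}E\|Y(O-O')^\top\|\le L\sqrt n\,\|O-O'\|.$$
An $\ell$-Lipschitz function on $SO(p)$ differs from its mean by more than $s$ with probability at most $2\exp(-cps^2/\ell^2)$ (Meckes, 2019, Theorem 5.17). The result follows. ∎

### C.3 Proof of Corollary 5.2

Scale the entries to have variance one, and put $v=\operatorname{Var}(\varepsilon_{11}^2)=2+\kappa_4>0$. By Theorem 4.2, the directions may be made uniform and independent of the lengths at a cost $O(n/p)$.

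Consider a standardized sum of $p$ iid variables with finite fourth moment and finite relative entropy with respect to the normal law. Its relative entropy with respect to that law is $O(1/p)$ (Bobkov et al., 2013). This applies to the summand $\varepsilon_{11}^2$, whose density is $O(x^{-1/2})$, and to a gamma summand of shape $1/v$ and scale $v$. These two have the same mean and variance. By Pinsker's inequality, the $n$ squared lengths may therefore be replaced by gamma variables of shape $p/v$ at a cost $O(\sqrt{n/p})$. Their common scale does not affect $\bar D$.

The gamma family with mean one and shape $a$ has Fisher information $(\log\Gamma)''(a)-1/a\le a^{-2}$. Changing the shape of all $n$ variables from $p/v$ to $p/\hat v$ thus costs at most $\sqrt n\,|\log(\hat v/v)|$.

Finally, the coordinates of $X_1-X_2$ are iid and centered, with kurtosis $3+\kappa_4/2$. Hence $\hat v-v=O_P(p^{-1/2})$, which completes the proof. ∎
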